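# A Sharp Noise Threshold for Parameter Estimation in a Class of Switching State-Space Models with Known Random Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Filters for static parameters often add artificial noise to the noise-free parts of a system. We ask how much information these parts hold when the system also undergoes hidden discrete switches. We treat smooth nonlinear systems driven by a hidden finite Markov chain with positive transitions and by a known Gaussian white input, and observed in Gaussian noise of level $\sigma$. Under polynomial sensitivity and explicit controllability, recurrence and observability conditions, we prove that a single critical level $\sigma_c(\theta)\in(0,\infty)$ separates two regimes. Below it, $n$ observations determine all but $O(\log n)$ of the switches, and determine the parameter $\theta$ to within $n^{-r-1/2}$ up to logarithms, where $r>0$ is an observability exponent. Above it, a positive fraction of the switches is lost, and no estimator improves on $n^{-1/2}$ by more than a power of $\log n$. The convolution particle filter, with polynomially small bandwidth and polynomially many particles, attains the fast rate whenever $\sigma<\sigma_c(\theta)$. The conditions are verified for two models of maneuvering vehicles.

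## Index Terms

Bayes procedures, Hidden Markov models, Jump Markov systems, Monte Carlo methods, Nonlinear filters, Parameter estimation, Phase transitions.

## I. INTRODUCTION

Let a state $X_k$ evolve according to an unknown constant parameter $\theta$, a known input $u_k$ and a hidden mode $S_k$ with finitely many values. The mode may be a maneuver, or it may indicate whether a command reached an actuator [8], [20]. There is no other dynamic noise. The state is seen through noisy observations $Y_k$, and we want to know how accurately $\theta$ can be estimated at time $n$.

Two classical situations suggest opposite answers:

- (i) When the modes are known, the dynamics is deterministic and the effect of $\theta$ accumulates. For example, a constant velocity is estimated from noisy positions with an error of order $n^{-3/2}$.
- (ii) In regular hidden Markov models with uniformly mixing transition densities, the error is of order $n^{-1/2}$ [1], [7].

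Adding artificial dynamic noise moves a model from (i) toward (ii). Liu and West [14] sought to limit the resulting loss of information. Campillo and Rossi [2] proposed the convolution particle filter of [19] for partially perturbed systems with the same concern, and their convergence results hold at each fixed time. Carmier, Kyrgyzov and Cournède [3] showed in a linear Gaussian example that a fixed relative bandwidth produces an error floor. Chen, Gerber, Andrieu and Douc [4] proved consistency for vanishing artificial dynamics, with particle error bounds whose dependence on time is left open. These works do not determine how much information there is to lose once hidden switches are present.

In this work we answer that question for the class of models defined in Section II. Both behaviors (i) and (ii) occur in the same model, according to the level of the observation noise. The main point is that the transition is sharp: there is no interval of noise levels with an intermediate behavior. The deciding quantity is the entropy rate of the modes given the data. Inside the range where it vanishes, the fast rate survives. As soon as it is positive, the unresolved switches mask the parameter as a continuous dynamic noise would.

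The closest earlier results concern other models. Lalley and Nobel [13] showed that Gaussian noise, however small, cannot be removed from orbits of maps that admit a homoclinic coupling. Rebeschini and van Handel [17] found a transition for filter stability in an infinite-dimensional model, and left open whether their two thresholds coincide. Kim and Lamacraft [12] studied a transition for tracking a walker on a tree. We know of no published sharp threshold for the rate of parameter estimation in a finite-dimensional state-space model.

Section II states the hypotheses and the main theorem. Section III constructs the critical level, and Sections IV and V treat its two sides. Section VI deals with the convolution particle filter, and Section VII with two examples.

## II. PROBLEM STATEMENT

### A. The model

The state, the observation and the parameter take values in $\mathbb R^d$, $\mathbb R^q$ and $\mathbb R^p$, and

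$$X_k=F(X_{k-1},\theta,S_k,u_k),\qquad Y_k=g(X_k)+\sigma V_k .\tag{1}$$

The modes $S_k$ form a Markov chain on a set $\mathcal S$ of $M\ge2$ elements, with known transition probabilities all at least $\tau>0$. The $u_k$ and $V_k$ are standard Gaussian vector white noises. The parameter has a prior density $\rho$ on a compact set $\Theta$. These four sources of randomness are independent.

We write $\xi_k=(X_k,S_k)$ and suppose that $\xi_0=(x_0,s_0)$ is known. The data are $\mathcal D_n=(u_{1:n},Y_{1:n})$, and $\mathbb P_\vartheta$ is the law of the system when $\theta=\vartheta$.

Let $\Phi_n(x,\vartheta,s,u)$ be the state reached in $n$ steps from $x$, with parameter $\vartheta$, modes $s$ and inputs $u$. The noise-free output is

$$\Gamma_n(x,\vartheta,s,u)\stackrel{\rm def}{=}\big(g(\Phi_1),\dots,g(\Phi_n)\big)\in\mathbb R^{nq}.$$

We denote the Euclidean norm by $|\cdot|$, the total variation distance by $\|\cdot\|$, and the number of places where two mode sequences differ by $\Delta(s,s')$. Entropy and mutual information are $H$ and $I$. The positive constants $c$ and $C$ may change from line to line.

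### B. Hypotheses

All bounds are uniform in the states, parameters, modes and inputs that appear in them.

**(H1) Polynomial sensitivity.** The maps $F(\cdot,\cdot,s,\cdot)$ and $g$ are smooth. Each derivative of $g$ of order at least one is bounded, and so is $F(x,\vartheta,s,0)-F(x,\vartheta,s',0)$. For each $j\ge1$, the partial derivatives of order $j$ of $\Phi_n$ in $(x,\vartheta,u)$ are bounded by $C_jn^{C_j}$.

**(H2) The inputs separate the modes.** There is an integer $\nu$ such that, if $s,s'\in\mathcal S^n$ and $\Delta(s,s')\ge\nu$, then

$$\big|\nabla_u\,\big[t\cdot\big(\Phi_n(x,\vartheta,s,u)-\Phi_n(x,\vartheta,s',u)\big)\big]\big|\ge c\,n^{-C}|t|,\qquad t\in\mathbb R^d .$$

**(H3) Recurrence up to symmetry.** For given $\vartheta$, call $x$ and $x'$ equivalent if $\Gamma_n(x,\vartheta,s,u)-\Gamma_n(x',\vartheta,s,u)$ does not depend on $s$, for all $n$ and $u$. There is a mode $s_*$ such that, for any $x,x'$, the laws of $F(x,\vartheta,s_*,u_1)$ and $F(x',\vartheta,s_*,u_1)$ can be coupled to give equivalent points with probability at least $c$.

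**(H4) Detectability.** For $\vartheta\in\Theta$ and all $k$ and $\sigma$,

$$\mathbb E_\vartheta\big|X_k-\mathbb E_\vartheta[X_k|\mathcal D_k]\big|^2\le C(1+\sigma^2).$$

For each $\sigma$, the parameter has a consistent estimator.

**(H5) Observability.** (a) If $s,s'\in\mathcal S^\ell$ differ exactly at the first place, then

$$\mathbb E\exp\big(-\beta|\Gamma_\ell(x,\vartheta,s,u)-\Gamma_\ell(x',\vartheta',s',u)|^2\big)\le\varphi_\beta(\ell),$$

where the expectation is over $u$, and $\omega(\beta)\stackrel{\rm def}{=}(M-1)\sum_{\ell\ge1}\varphi_\beta(\ell)\to0$ as $\beta\to\infty$.

(b) For some $r>0$ and all sufficiently large $\ell$,

$$|\Gamma_\ell(x,\vartheta,s,u)-\Gamma_\ell(x',\vartheta',s,u)|^2\ge c\,\ell^{2r+1}|\vartheta-\vartheta'|^2 .$$

These conditions describe systems, such as kinematic ones, that neither amplify nor forget a perturbation exponentially fast. Changing the modes one at a time in (H1) gives

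$$|\Phi_k(x,\vartheta,s,u)-\Phi_k(x,\vartheta,s',0)|\le Cn^C(1+|u|),\qquad k\le n.\tag{2}$$

### C. Main result

Let $(\theta^*,S^*_{1:n},X^*_{1:n})$ be drawn from the posterior distribution given $\mathcal D_n$, conditionally independently of the true values. We say that $R_n=O_P(\varepsilon_n)$ on an event $E$ if $\limsup_n\mathbb P(E\cap\{R_n>A\varepsilon_n\})\to0$ as $A\to\infty$.

*Theorem 1:* Assume (H1)–(H5). There are a measurable function $\sigma_c$ on $\Theta$, with $0<c\le\sigma_c\le C<\infty$, and an exponent $\kappa$ such that the following holds for every $\sigma>0$.

(i) On the event $\{\sigma<\sigma_c(\theta)\}$,

$$|\theta^*-\theta|=O_P\big(n^{-r-1/2}(\log n)^{r+1}\big),$$

and both $\Delta(S_{1:n},S^*_{1:n})$ and $\sum_{k\le n}|g(X_k)-g(X_k^*)|^2$ are $O_P(\log n)$.

(ii) For every sequence of estimators $\hat\theta_n$,

$$\mathbb P\big(\sigma>\sigma_c(\theta),\ |\hat\theta_n-\theta|\le n^{-1/2}(\log n)^{-\kappa}\big)\to0 .$$

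Moreover, let $\sigma>\sigma_c(\vartheta)$. Under $\mathbb P_\vartheta$, the expected number of wrong modes and the expected total squared output error of any estimator are at least $c(\vartheta,\sigma)\,n$ for large $n$, even if $\vartheta$ is known.

Nothing is asserted at $\sigma=\sigma_c(\theta)$.

## III. THE CRITICAL NOISE LEVEL

### A. Two estimates

*Lemma 1:* Let $Y=\Psi(Z,W)+\sigma V$, where $Z\in\mathbb R^a$, the map $\Psi(\cdot,w)$ is $\Lambda$-Lipschitz, and $V$ is standard Gaussian and independent of $(Z,W)$. If $\hat Z$ is a function of $W$, then

$$I(Z;Y|W)\le\frac a2\Big[1+\log\Big(1+\frac{\Lambda^2\,\mathbb E|Z-\hat Z|^2}{\sigma^2}\Big)\Big].$$

*Proof:* Let $Z'=Z+(\sigma/\Lambda)\zeta$, with $\zeta$ an independent standard Gaussian vector. Then

$$I(Z;Y|W)\le I(Z;Z'|W)+I(Z;Y|W,Z').$$

The Gaussian maximum entropy bound, applied to $Z'-\hat Z$, bounds the first term by the logarithmic part. The second term is at most the mean relative entropy between the Gaussian laws of covariance $\sigma^2\mathrm{Id}$ centered at $\Psi(Z,W)$ and $\Psi(Z',W)$. This is at most $a/2$. ∎

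The next estimate is a random coding bound of the kind used for convolutional codes [21]. Its renewal structure is that of pinning models [9].

*Lemma 2:* Assume (H5a). If $b\ge1$ and $b\,\omega(\beta)<1$, then for all $n,\vartheta,\vartheta'$ and $s\in\mathcal S^n$,

$$\mathbb E\sum_{s'\in\mathcal S^n}b^{\Delta(s,s')}e^{-\beta|\Gamma_n(x_0,\vartheta,s,u)-\Gamma_n(x_0,\vartheta',s',u)|^2}\le\frac1{1-b\,\omega(\beta)} .\tag{3}$$

*Proof:* Suppose that $s'$ differs from $s$ at the times $t_1<\dots<t_j$. Put $t_{j+1}=n+1$ and $\ell_i=t_{i+1}-t_i$. The two states at time $t_i-1$ do not depend on the inputs from time $t_i$ onward. We can therefore apply (H5a) to the intervals $[t_i,t_{i+1})$, from the last to the first. The expectation of the exponential is at most $\prod_i\varphi_\beta(\ell_i)$.

The lengths $\ell_i$ determine the times $t_i$, and there are $M-1$ wrong modes at each time. The sum is thus at most $\sum_{j\ge0}(b\,\omega(\beta))^j$. ∎

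### B. The entropy rate of the modes

Here the parameter $\vartheta$ is known. Let $H_n(\xi)=H_n(\xi;\vartheta,\sigma)$ be the conditional entropy $H(S_{1:n}|\mathcal D_n)$ for the system started at $\xi$.

*Lemma 3:* Under (H1) and (H3), the limit $\bar H(\vartheta,\sigma)=\lim_nH_n(\xi)/n$ exists, does not depend on $\xi$, and is nondecreasing in $\sigma$. Moreover

$$H_n(\xi)\ge n\bar H-C.\tag{4}$$

If (H4) also holds, then for $\vartheta\in\Theta$ and $n\ge2$,

$$H_n(\xi)\le n\bar H+C\log(n+n/\sigma).\tag{5}$$

The constants do not depend on $\xi$, $\vartheta$ or $\sigma$.

*Proof:* The chain rule and the Markov property give

$$H_{n+m}(\xi)=H(S_{1:n}|\mathcal D_{n+m})+\mathbb E\,H_m(\xi_n),\tag{6}$$

and the first term lies between $0$ and $H_n(\xi)$.

Outputs from equivalent points differ by a known function of the inputs, so $H_m(x,s)=H_m(x',s)$ for such points. Take $n=1$ in (6) and use the coupling of (H3). The oscillation over $\xi$ satisfies

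$$\operatorname{osc}H_{m+1}\le\log M+(1-c\tau)\operatorname{osc}H_m ,$$

and is therefore bounded in $m$. By (6), the sequence $\sup_\xi H_n(\xi)$ is subadditive. Hence the limit exists and equals $\inf_n\sup_\xi H_n(\xi)/n$, which gives (4). Monotonicity holds because $\sigma$ can be increased by adding independent noise to the data.

For (5), start at $\xi_0$ and cut $mL$ steps into blocks $j=0,\dots,m-1$ of length $L$, with modes $S^{(j)}$ and observations $Y^{(j)}$. Write $S$ and $u$ for the whole sequences. Given the inputs, $Y^{(j)}$ depends on $S$ only through $(\xi_{jL},S^{(j)})$. Thus

$$I(S;Y^{(j)}|Y_{1:jL},u)=I(\xi_{jL};Y^{(j)}|Y_{1:jL},u)+H(S^{(j)}|S_{jL})-\mathbb E\,H_L(\xi_{jL}).$$

Summing over $j$ yields

$$H_{mL}(\xi_0)=\sum_j\Big[\mathbb E\,H_L(\xi_{jL})-I(\xi_{jL};Y^{(j)}|Y_{1:jL},u)\Big].\tag{7}$$

Given $(S_{jL},Y_{1:jL},u)$, the modes $S^{(j)}$ are independent of $X_{jL}$. The information term in (7) is therefore at most

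$$\log M+I(X_{jL};Y^{(j)}|S_{jL},S^{(j)},Y_{1:jL},u).$$

By Lemma 1, (H1) and (H4), this is at most $C\log(L+L/\sigma)$. Divide (7) by $m$ and let $m\to\infty$. We obtain $L\bar H\ge\inf_\xi H_L(\xi)-C\log(L+L/\sigma)$, and the bound on the oscillation gives (5). ∎

Define

$$\sigma_c(\vartheta)\stackrel{\rm def}{=}\sup\{\sigma>0:\ \bar H(\vartheta,\sigma)=0\}.$$

By monotonicity the supremum can be taken over rational $\sigma$, so $\sigma_c$ is measurable.

*Lemma 4:* Under (H1)–(H5), $c\le\sigma_c\le C$ on $\Theta$.

*Proof:* Let $\mu_s$ be the posterior probability of the sequence $s$. Since $1/\mu_S\le(\sum_{s'}\sqrt{\mu_{s'}/\mu_S})^2$, Jensen's inequality gives

$$H_n(\xi_0)\le2\log\mathbb E\sum_{s'}\sqrt{\mu_{s'}/\mu_S}.$$

The square root of the prior ratio is at most $\tau^{-\Delta(S,s')}$. Given $S$ and $u$, the square root of the likelihood ratio has mean $\exp(-|\Gamma_n(S)-\Gamma_n(s')|^2/8\sigma^2)$. Lemma 2 shows that $H_n(\xi_0)$ is bounded whenever $\omega(1/8\sigma^2)<\tau$. This gives the lower bound.

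For the upper bound, we have $H(S_{1:L})\ge cL$, and (2) gives $I(S_{1:L};Y_{1:L}|u)\le CL^C/\sigma^2$. For $\sigma\ge1$, inequality (5) then implies

$$L\bar H\ge cL-CL^C/\sigma^2-C\log(2L).$$

The right side is positive if first $L$, and then $\sigma$, is large. ∎

### C. Comments

By definition, $\bar H=0$ only says that the conditional entropy is $o(n)$. Inequality (5) improves this to $O(\log n)$, because the past affects a block only through a finite-dimensional state that needs to be known to polynomial precision. This improvement lets the next section reach all the way to $\sigma_c$, beyond the range where the counting bound of Lemma 4 applies.

## IV. BAYESIAN ESTIMATION BELOW THE CRITICAL LEVEL

We use the identity of Guo, Shamai and Verdú [11]. If $\Gamma$ is a square integrable random vector and $V$ an independent standard Gaussian vector, then

$$\frac{d}{d\gamma}I(\Gamma;\sqrt\gamma\,\Gamma+V)=\frac12\,\mathbb E\big|\Gamma-\mathbb E[\Gamma|\sqrt\gamma\,\Gamma+V]\big|^2 ,$$

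and the right side is nonincreasing in $\gamma$. This link between information and estimation error also underlies all-or-nothing transitions in high-dimensional inference [18].

Apply the identity, conditionally on $u$, to the true output $\Gamma$. Let $J(\sigma)=I(\theta,S_{1:n};Y_{1:n}|u)$ and $e_n(\sigma)=\mathbb E|\Gamma-\mathbb E[\Gamma|\mathcal D_n]|^2$. For $\sigma<\sigma'$,

$$e_n(\sigma)\le\frac{2\,(J(\sigma)-J(\sigma'))}{\sigma^{-2}-\sigma'^{-2}}\le e_n(\sigma').\tag{8}$$

This holds for any prior on $\Theta$, including a point mass.

*Proof of Theorem 1(i):* Let $\Gamma^*$ be the output of the posterior draw.

*Step 1: the output.* Fix $\sigma'>\sigma$ and let $\Theta'=\{\vartheta:\sigma_c(\vartheta)>\sigma'\}$. Suppose first that the prior is carried by $\Theta'$. The chain rule gives

$$J(\sigma)=I(\theta;Y_{1:n}|u)+H(S_{1:n})-\mathbb E\,H_n(\xi_0;\theta,\sigma).$$

By independence and Lemma 1,

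$$0\le I(\theta;Y_{1:n}|u)\le I(\theta;Y_{1:n}|u,S_{1:n})\le C\log n.$$

Since $\bar H(\theta,\sigma')=0$, inequality (5) gives $H_n(\xi_0;\theta,\sigma')\le C\log n$. Hence $J(\sigma)-J(\sigma')\le C\log n$, and (8) yields

$$\mathbb E|\Gamma-\Gamma^*|^2=2e_n(\sigma)\le C\log n,\tag{9}$$

where $C$ depends on $\sigma$ and $\sigma'$.

Now take the original prior, and suppose that $\mathbb P(\theta\in\Theta')>0$. Let $w_n=\mathbb P(\theta\in\Theta'|\mathcal D_n)$. Let $q_n$ be the probability that two independent draws from the posterior conditioned on $\Theta'$ have outputs at squared distance greater than $A\log n$. Applying (9) to the prior conditioned on $\Theta'$ gives $\mathbb E[w_nq_n]\le C/A$. Therefore

$$\mathbb P\big(\theta\in\Theta',\ |\Gamma-\Gamma^*|^2>A\log n\big)\le\mathbb E[w_n^2q_n]+\mathbb E[w_n(1-w_n)]\le C/A+\mathbb E[w_n(1-w_n)].$$

By (H4), $\theta$ is almost surely a function of the infinite data sequence. Martingale convergence then shows that the last term tends to zero. Letting $A\to\infty$ and then $\sigma'\downarrow\sigma$, we get $|\Gamma-\Gamma^*|^2=O_P(\log n)$ on $\{\sigma<\sigma_c(\theta)\}$.

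*Step 2: the modes.* By (H1), the set $\Theta$ has a net of at most $Cn^C$ points such that moving a parameter to the nearest point changes any output $\Gamma_n$ by at most 1. Choose $\beta$ with $e\,\omega(\beta)\le1/2$. Consider the sum in (3) with $b=e$ and $(\vartheta,s)=(\theta,S_{1:n})$, and add it over all $\vartheta'$ in the net. Since $(\theta,S)$ is independent of $u$, the total has mean at most $Cn^C$.

If $|\Gamma-\Gamma^*|^2\le A\log n$ and $\Delta(S,S^*)>A'\log n$, one term of this total is at least $e^{-2\beta}n^{A'-2\beta A}$. By Markov's inequality, this event has vanishing probability when $A'$ is large enough in terms of $A$.

*Step 3: the parameter.* If $\Delta(S,S^*)\le A'\log n$, the two mode sequences agree on an interval of length $\ell\ge cn/\log n$. On that interval (H5b) gives

$$c\,\ell^{2r+1}|\theta-\theta^*|^2\le|\Gamma-\Gamma^*|^2\le A\log n .$$

This is the required bound. ∎

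## V. THE ROOT-$n$ BARRIER ABOVE THE CRITICAL LEVEL

The usual way to bound the information on $\theta$ is to reveal the hidden variables. This fails here, since revealing the modes restores the fast rate. Instead we reveal the modes on some blocks of logarithmic length and keep them hidden on others. A hidden block leaves exponentially many plausible mode sequences, and we show that their end points form a smooth distribution down to a negligible scale.

The block selection is related to Nummelin's splitting [15]. The smoothness estimate follows the second moment Fourier method used for random iterated function systems [16]. Here the weights are posterior probabilities, which themselves depend on the random inputs.

Write $\mathbb P^n_\vartheta$ for the law of $\mathcal D_n$.

*Theorem 2:* Assume (H1)–(H3). There is an exponent $\kappa_0$, depending only on the model, such that if $\bar H(\vartheta_0,\sigma)>0$, then

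$$\|\mathbb P^n_\vartheta-\mathbb P^n_{\vartheta_0}\|\le\sqrt n\,(\log n)^{\kappa_0}\,|\vartheta-\vartheta_0|+o(1),$$

where the $o(1)$ term is uniform in $\vartheta$.

### A. One block

Write $\bar H=\bar H(\vartheta_0,\sigma)$ and put

$$j_0=d+p+3,\qquad\eta=n^{-a},\qquad L=\Big\lceil\frac{2a(2j_0+d)\log n}{\bar H}\Big\rceil ,\tag{10}$$

where $a>0$ will be fixed by (H1). In this section $n$ is large, and multiplicative constants are absorbed into powers of $L$. The exponents depend only on the model.

Consider a block of length $L$ with a given initial mode, initial state $x$ and parameter $\vartheta$. Put $z=(x,\vartheta)$. Let $\phi_\epsilon$ be the centered Gaussian density of covariance $\epsilon^2\mathrm{Id}$, and let $P(s)$ be the prior probability of $s\in\mathcal S^L$. Define

$$\lambda_s(z,u,y)=P(s)\,\phi_\sigma\big(y-\Gamma_L(z,s,u)\big),\qquad\lambda=\sum_s\lambda_s,\qquad\mu_s=\lambda_s/\lambda .$$

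Fix a smooth function $\chi$ equal to $\pi/2$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and set

$$a_s=\sin^2\chi\big(\log\mu_s+\bar HL/2\big).$$

Run the block, obtaining $(S,u,y)$. Declare it *hidden* with probability $a_S$, and *open* otherwise.

- The record of an open block is $(u,y,S)$.
- At the end of a hidden block, replace the final state by $x'=\Phi_L(z,S,u)+\eta\zeta$, with $\zeta$ an independent standard Gaussian vector. The record is $(u,y,S_L,x')$.

Let $R_z$ be the law of the record, including its type. Relative to the Gaussian law of $u$ and to Lebesgue and counting measures, its density $f_z$ is $\lambda_s(1-a_s)$ on open records. On hidden records with last mode $m$ it is $\lambda\psi$, where

$$\psi(z,x')=\sum_{s:\,s_L=m}\mu_sa_s\,\phi_\eta\big(x'-\Phi_L(z,s,u)\big).$$

*Lemma 5:* For all $z,z'$, we have $\|\sqrt{f_z}-\sqrt{f_{z'}}\|_{L^2}\le L^C|z-z'|$.

*Proof:* The function $\sqrt{f_z}$ is locally Lipschitz in $z$, by (12) below. It suffices to show that $\int|\nabla_z\sqrt{f_z}|^2\le L^C$ at an arbitrary point $z_0$, with the gradient taken as zero where $f_z=0$.

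Let $B$ be the unit ball around $z_0$. Expectations are over $(u,y)$, with density $\phi_1(u)\lambda(z_0,u,y)$. Fix a sequence $s^\circ$ and set

$$w=1+|u|+|y-\Gamma_L(z_0,s^\circ,0)|.$$

By (2), each moment of $w$ is at most a power of $L$.

*Step 1: the weights.* For $z\in B$, (H1) and (2) show that each derivative in $(z,u)$ of $\log\lambda_s$, of fixed positive order, is at most $(Lw)^C$. Hence $|\partial^\alpha\lambda_s|\le(Lw)^C\lambda_s$, and summing gives $|\partial^\alpha\lambda|\le(Lw)^C\lambda$. The derivatives of $\log\lambda$ and $\log\mu_s$ are therefore at most $(Lw)^C$. It follows that

$$|\partial^\alpha(\mu_sa_s)|\le(Lw)^C\,\bar\mu_s,\qquad\bar\mu_s\stackrel{\rm def}{=}\mu_s\,\mathbf 1\{\mu_s\le e^{1-\bar HL/2}\}.\tag{11}$$

Since $1-a_s=\cos^2\chi(\cdot)$, we also have $|\nabla_z\sqrt{\lambda_s(1-a_s)}|^2\le(Lw)^C\lambda_s$. Open records thus contribute at most $L^C$.

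On hidden records, the term in which $\sqrt\lambda$ is differentiated contributes at most $L^C$, because $\int\psi\,dx'\le1$. It remains to bound $\mathbb E\int|\nabla_z\sqrt\psi|^2dx'$ at $z_0$.

*Step 2: reduction to an $L^2$ bound.* Fix $(u,y,x')$ and let $A$ be the $C^2(B)$ norm of $\psi$. Nonnegativity and Taylor's formula give

$$0\le\psi(z_0)-t|\nabla_z\psi(z_0)|+CAt^2,\qquad0\le t\le1.$$

The choice $t=(\psi(z_0)/A)^{1/2}$ yields Glaeser's inequality [10]. Together with the Sobolev embedding $W^{j_0,1}(B)\subset C^2(B)$, it gives

$$|\nabla_z\sqrt\psi\,(z_0)|^2\le CA\le C\sum_{|\alpha|\le j_0}\int_B|\partial_z^\alpha\psi|\,dz .\tag{12}$$

By (2), the centers $\Phi_L(z,s,u)$ lie in a ball of radius $L^Cw$. Each fixed derivative of $\phi_\eta$ has bounded $L^1$ norm outside the unit ball, uniformly in $\eta\le1$. Use the Cauchy–Schwarz inequality on the ball of radius $L^Cw+1$, and this tail bound outside it. We obtain

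$$\int|\partial_z^\alpha\psi|\,dx'\le(Lw)^C\big(1+\|\partial_z^\alpha\psi\|_{L^2(dx')}\big).$$

It is therefore enough to prove

$$\mathbb E\|\partial_z^\alpha\psi\|^2_{L^2(dx')}\le L^C,\qquad z\in B,\quad|\alpha|\le j_0 .\tag{13}$$

*Step 3: the Fourier estimate.* Write $\Phi^s=\Phi_L(z,s,u)$. The Fourier transform of $\partial_z^\alpha\psi$ in $x'$ has the form

$$e^{-\eta^2|t|^2/2}\sum_sb_s\,e^{it\cdot\Phi^s}.$$

By (11) and (H1), the coefficient $b_s$ and each of its fixed derivatives in $u$ are bounded by $(1+|t|)^{j_0}(Lw)^C\bar\mu_s$. Expand the mean squared modulus of the sum over pairs $(s,s')$.

For each $s$, there are at most $(ML)^\nu$ sequences $s'$ with $\Delta(s,s')<\nu$. Also $\sum_s\bar\mu_s\le1$ and $\bar\mu_{s'}\le e^{1-\bar HL/2}$. These pairs therefore contribute at most

$$L^C(1+|t|)^{2j_0}e^{-\bar HL/2}.$$

Any other pair contributes

$$\iint e^{i|t|\Omega(u)}\,b_s\overline{b_{s'}}\;\lambda(z_0,u,y)\,\phi_1(u)\,du\,dy,\qquad\Omega=\frac t{|t|}\cdot(\Phi^s-\Phi^{s'}).$$

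By (H2), $|\nabla_u\Omega|\ge L^{-C}$. For fixed $y$, integrate by parts $k$ times in $u$, using

$$e^{i|t|\Omega}=\frac1{i|t|}\,\frac{\nabla_u\Omega}{|\nabla_u\Omega|^2}\cdot\nabla_ue^{i|t|\Omega}.$$

The Gaussian factor removes the boundary terms. The vector field and its derivatives are at most $L^C$, and the dimension of $u$ contributes only powers of $L$. The derivatives of $\lambda\phi_1$ are at most $(Lw)^C\lambda\phi_1$. The pair's contribution is thus bounded in modulus by

$$|t|^{-k}(1+|t|)^{2j_0}\,\mathbb E\big[(Lw)^C\bar\mu_s\bar\mu_{s'}\big].$$

Take $k=0$ for $|t|\le1$ and $k=2j_0+d+1$ otherwise. The sum over these pairs is at most $L^C(1+|t|)^{-d-1}$.

Multiply both bounds by $e^{-\eta^2|t|^2}$ and integrate in $t$. By Plancherel's theorem, the left side of (13) is at most

$$L^C\big(1+e^{-\bar HL/2}\eta^{-2j_0-d}\big),$$

and the second term in parentheses is at most 1 by (10). ∎

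### B. Chaining the blocks

*Proof of Theorem 2:* Apply the construction to $\lceil n/L\rceil$ successive blocks.

*Step 1: the added perturbations are invisible.* Insert the perturbations $\eta\zeta$ one at a time, in chronological order. By (H1), they change the output by at most $Cn^C\eta\sum|\zeta|$.

Condition on the modes, the inputs, the vectors $\zeta$, and uniform variables used to decide the block types. The modified state at time $k$ is then a function of the earlier observations. By the chain rule, the relative entropy of the modified data law with respect to $\mathbb P_\vartheta^n$ is at most $Cn^C\eta^2/\sigma^2$. Fix $a$ so that this tends to zero. By Pinsker's inequality, and since the records contain the modified data, it suffices to compare the laws of the records.

*Step 2: hidden blocks are frequent.* Work under $\vartheta_0$, from any initial state. Let $\Xi$ be the total posterior mass of the sequences with $\mu_s\le e^{-\bar HL/2}$. Splitting the entropy between these sequences and the others gives

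$$-\sum_s\mu_s\log\mu_s\le\bar HL/2+\Xi L\log M+1 .$$

By (4), $\mathbb E\,\Xi\ge c_1\stackrel{\rm def}{=}\bar H/(3\log M)$ for large $L$. On these sequences $a_s=1$. Each block is therefore hidden with conditional probability at least $c_1$.

Stop the sequence of records at the first run of $L^2$ open blocks. Under $\vartheta_0$, stopping has probability at most $n(1-c_1)^{L^2}\to0$.

*Step 3: comparison.* Fix a history of records that has not been stopped. It specifies the initial mode of the next block. It also specifies the initial state of that block as a function $x(\vartheta)$. This state is obtained by starting from the last recorded $x'$, or from $x_0$, and running the system through fewer than $L^3$ steps with recorded modes and inputs. By (H1),

$$|x(\vartheta)-x(\vartheta_0)|\le L^C|\vartheta-\vartheta_0|.$$

By Lemma 5, the two conditional laws of the next record have squared Hellinger distance at most $L^C|\vartheta-\vartheta_0|^2$, whatever the history. Multiplying the conditional affinities, we find that the stopped sequences have squared Hellinger distance at most $nL^C|\vartheta-\vartheta_0|^2$.

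The total variation distance between the full sequences is at most the square root of this quantity plus the stopping probability under $\vartheta_0$. Since $L=O(\log n)$, the theorem follows. ∎

*Proof of Theorem 1(ii):* Let $\kappa=\kappa_0+1$ and $\varepsilon_n=n^{-1/2}(\log n)^{-\kappa}$. Let $\rho_+=\rho\,\mathbf 1\{\sigma_c<\sigma\}$, and let $\alpha_n$ be the probability to be bounded. Fix a unit vector $v$. For each fixed integer $i$,

$$\alpha_n=\int\rho_+(\vartheta)\,\mathbb P_\vartheta\big(|\hat\theta_n-\vartheta-3i\varepsilon_nv|\le\varepsilon_n\big)\,d\vartheta+o(1).$$

This follows by translating the variable of integration, and then using the $L^1$ continuity of translations, Theorem 2 and dominated convergence. The events for $i=1,\dots,m$ are disjoint, so $m\alpha_n\le1+o(1)$. As $m$ is arbitrary, $\alpha_n\to0$.

Now let $\vartheta$ be known and $\sigma>\sigma_c(\vartheta)$. If an estimator of the modes has mean error fraction $\epsilon$, Fano's inequality and (4) give

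$$\bar H-C/n\le-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)+\epsilon\log M.$$

Thus $\epsilon$ is bounded away from zero.

Finally, take $\sigma''<\sigma_c(\vartheta)$. By (4) and (5), $J(\sigma'')-J(\sigma)\ge n\bar H(\vartheta,\sigma)-C\log n$. The second inequality in (8), applied to $\sigma''<\sigma$, gives $e_n(\sigma)\ge cn$. ∎

## VI. CONVERGENCE OF THE CONVOLUTION FILTER

Let $Z_k=(X_k,\theta,S_k)$ be the augmented state, with initial law $\pi_0$. Let $Q_k$ be the kernel that simulates $W_k=(Z_k,Y_k)$ from $Z_{k-1}$ and the known input. Let $K_h$ add independent $\mathcal N(0,h^2)$ noises to the $D=d+p+q$ real coordinates of $W_k$, leaving the mode unchanged. Table I gives the filter of [2], [19] in this notation.

| Step | Operation, starting from $\pi_0^N=\pi_0$ |
|---|---|
| Simulation | Draw $w^1,\dots,w^N$ independently from $\pi^N_{k-1}Q_k$ |
| Smoothing | Form the density $\hat f_k=\frac1N\sum_iK_h(w^i,\cdot)$ |
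| Correction | Set $\pi_k^N(z)\propto\hat f_k(z,Y_k)$ |

TABLE I. The convolution particle filter with a discrete mode.

*Theorem 3:* Assume (H1). For every $A>0$ there are $a,b>0$ with the following property. If $h=n^{-a}$ and $N\ge n^b$, a draw of $(X_n,\theta)$ from $\pi_n^N$ can be coupled, given the data, with an exact posterior draw so that their distance is at most $n^{-A}$ with probability tending to one.

Under (H1)–(H5), the choice $A=r+1$ shows that the filter attains the parameter rate of Theorem 1(i) whenever $\sigma<\sigma_c(\theta)$. It only simulates the model and does not need to know $\sigma_c$.

The proof goes through the *smoothed model*, whose kernels are $Q_kK_h$. Reading the kernel as added model noise is standard [2], [5]. The next lemma shows that, in this model, the usual $L^1$ error of a kernel estimate [6] accumulates over time without amplification.

*Lemma 6:* Let the data come from the smoothed model. Let $\tilde\pi_n$ be its optimal filter and $f_k$ the density of $W_k$. Then

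$$\mathbb E\|\pi_n^N-\tilde\pi_n\|\le(Nh^D)^{-1/2}\sum_{k=1}^n\int\sqrt{f_k}.$$

*Proof:* Let $\mathcal F_k$ be generated by the inputs and by the particles and observations up to time $k$. For $0\le j\le n$, define an experiment as follows. The filter always runs as in Table I. For $k\le j$, the pair $W_k$ is drawn from $\hat f_k$. For $k>j$, it is drawn from $Q_kK_h(Z_{k-1},\cdot)$. Let $P_j$ be the joint law of the inputs, all particles, all observations and $Z_n$.

In experiment $j$, the conditional law of $Z_j$ given $\mathcal F_j$ is $\pi_j^N$.

Experiments $j-1$ and $j$ agree up to the simulation of the particles of step $j$. Given these particles and $\mathcal F_{j-1}$, the density of $W_j$ is $\bar f_j=\pi^N_{j-1}Q_jK_h$ in the first experiment and $\hat f_j$ in the second. All later variables are generated in the same way. Hence

$$\|P_j-P_{j-1}\|\le\tfrac12\,\mathbb E\int|\hat f_j-\bar f_j|.$$

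Given $\mathcal F_{j-1}$, the estimate $\hat f_j$ has mean $\bar f_j$ and pointwise variance at most $\bar f_j/(Nh^D)$. The first fact shows, by induction, that $\mathbb E\bar f_j=f_j$ in these experiments. The second fact and Jensen's inequality give

$$\mathbb E\int|\hat f_j-\bar f_j|\le(Nh^D)^{-1/2}\int\sqrt{f_j}.$$

The conditional law of $Z_n$ given $\mathcal F_n$ is $\tilde\pi_n$ under $P_0$ and $\pi_n^N$ under $P_n$. Their mean distance under $P_0$ is at most $2\|P_0-P_n\|$. ∎

*Proof of Theorem 3:* Build the true and smoothed models with the same $\theta,S,u,V$. Mark the smoothed variables with a tilde, and call the kernel noises $h\zeta_k$. Inserting these noises one at a time and using (H1), we get

$$\max_{k\le n}|\tilde Z_k-Z_k|+|\tilde Y_{1:n}-Y_{1:n}|\le Cn^Ch\sum_k|\zeta_k| .$$

The difference of the observations does not depend on $V$. For $a$ large, two conclusions follow. First, $|\tilde Z_n-Z_n|\le n^{-A}$ with probability tending to one. Second, the laws of $(Z_n,\mathcal D_n)$ and $(Z_n,\tilde{\mathcal D}_n)$ are at distance $o(1)$.

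With a constant mode and zero inputs, the system iterates one map $T$, and (H1) gives $|T^{k+1}x_0-T^kx_0|\le Ck^C$ for $k\ge1$ and $\vartheta\in\Theta$. Together with (2), this shows that $\mathbb E|\tilde W_k|^{D+1}\le Cn^C$ for $k\le n$. The Cauchy–Schwarz inequality with weight $1+|w|^{D+1}$ gives $\int\sqrt{f_k}\le Cn^C$. The bound of Lemma 6 is therefore $o(1)$ for $b$ large.

Take the conditional law of $(Z_n,\tilde Z_n)$ given the smoothed data, evaluate it at the true data, and draw $(Z',Z'')$ from it. The preceding estimates show that:

- $|Z'-Z''|\le n^{-A}$ with probability tending to one;
- the joint law of the data and $Z'$ is within $o(1)$ of that of the data and an exact posterior draw;
- the joint law of the data and $Z''$ is within $o(1)$ of that of the data and a draw from $\pi_n^N$.

Two maximal couplings, conditional on the data, complete the proof. ∎

## VII. MANEUVERING VEHICLES: A CASE STUDY

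### A. Kinematic models

Let $\nabla$ now denote the backward difference in time, and let $r\ge1$ be an integer. The position $P_k\in\mathbb R^q$ obeys

$$\nabla^rP_k=\theta+c_{S_k}+B_{S_k}u_k,\qquad Y_k=P_k+\sigma V_k .\tag{14}$$

The vectors $c_s$ and matrices $B_s$ are known. We assume that $B_s-B_{s'}$ has rank $q$ for $s\ne s'$, and that $q(2r-1)\ge3$. For $r=2$ and $q=2$, this is a vehicle in the plane with switched acceleration commands and an unknown acceleration bias.

The state is $X_k=(P_k,\nabla P_k,\dots,\nabla^{r-1}P_k)$. We check the hypotheses in order.

- (H1): The flow is affine, with coefficients of polynomial size.
- (H2): The gradient with respect to $u_j$ is $(B_{s_j}-B_{s'_j})^{\mathsf T}\sum_{i<r}\binom{n-j+i}{i}t_i$, where $t_i$ is the part of $t$ paired with $\nabla^{r-1-i}P_n$. The sum is a polynomial in $j$ of degree less than $r$. Lagrange interpolation at $r$ disagreement times gives (H2) with $\nu=r$.
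- (H3): By linearity, all states are equivalent.
- (H4): Differences of the last $r$ observations estimate $X_k$ with mean squared error at most $C\sigma^2$. The estimator $n^{-1}(\nabla^{r-1}Y_n-\sum_{k\le n}\mathbb E\,c_{S_k})$ of $\theta$ has error $O_P(n^{-1/2})$.
- (H5a): The Gaussian vector $(B_{s_1}-B_{s_1'})u_1$ enters the $k$th output difference with coefficient $\binom{k+r-2}{r-1}$. Integrating over it gives $\varphi_\beta(\ell)=(1+c\beta\ell^{2r-1})^{-q/2}$. This is summable because $q(2r-1)\ge3$, and the sum tends to zero as $\beta\to\infty$.
- (H5b): For equal modes, the $r$th difference with step $j$ of the output difference is $j^r(\vartheta-\vartheta')$. Take $j=\lfloor\ell/(r+1)\rfloor$ and apply the Cauchy–Schwarz inequality on $j$ disjoint progressions.

A known parameter can be subtracted from (14), so $\sigma_c$ is a constant. Both rates in Theorem 1 are sharp here. With known modes, (14) is a linear regression with information of order $n^{2r+1}$, and the estimator above achieves $n^{-1/2}$ at every noise level. Up to powers of $\log n$, the optimal error is therefore

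$$n^{-r-1/2}\quad\text{if }\sigma<\sigma_c,\qquad\qquad n^{-1/2}\quad\text{if }\sigma>\sigma_c .$$

Suppose that a nondegenerate Gaussian dynamic noise of fixed variance is added to the first equation of (14). The parameter then enters only through $n$ noisy copies of itself, and the optimal error is of order $n^{-1/2}$ for every $\sigma$. Up to logarithms, such noise costs a factor $n^r$ below the threshold and nothing above it.

### B. A vessel with lost commands

Let $\alpha_k\in\mathbb R$ be the unwrapped heading of a vessel, $P_k\in\mathbb R^2$ its position and $v$ its known speed. A command $u_k=(u'_k,u''_k)\in\mathbb R\times\mathbb R^2$ is executed only when $S_k=1$, where $S_k\in\{0,1\}$. With an unknown turn rate $\theta$,

$$\alpha_k=\alpha_{k-1}+\theta+S_ku_k',\qquad P_k=P_{k-1}+v(\cos\alpha_{k-1},\sin\alpha_{k-1})+S_ku_k'' ,$$

and $Y_k=(\alpha_k,P_k)+\sigma V_k$.

- (H1): The headings are affine in $(x,\vartheta,u)$, and the position is an affine term plus a sum of their sines and cosines.
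- (H2): At a disagreement time $j$, only one of the two trajectories depends on $u_j$. Its Jacobian in $u_j$ is triangular with unit diagonal and has an inverse of norm $O(n)$. So $\nu=1$.
- (H3): States whose headings agree modulo $2\pi$ are equivalent. In mode 1, the new heading modulo $2\pi$ has a density bounded below.
- (H4): The observation $Y_k$ estimates the state. The last observed heading divided by $n$ estimates $\theta$ with error $O_P(n^{-1/2})$.
- (H5): Integrating first over $u_1''$ and then over $u_1'$ gives $\varphi_\beta(\ell)=(1+2\beta\ell)^{-3/2}$. The heading alone gives (b) with $r=1$.

Thus the turn rate can be estimated with error $O_P(n^{-3/2}\log^2n)$ below $\sigma_c(\theta)$. Above that level, the optimal error is $n^{-1/2}$ up to logarithms.

For independent equiprobable modes, the prior ratio in Lemma 4 equals one, so $\omega(1/8\sigma^2)<1$ suffices for $\bar H=0$. Since $\omega(1/8\sigma^2)\le(2\sigma)^3\sum_\ell\ell^{-3/2}$, we get $\sigma_c\ge0.36$. The fast regime therefore includes observation noise as large as one third of the standard deviation of a command.

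## VIII. CONCLUSION

For switching systems satisfying (H1)–(H5), one noise level governs the recovery of the modes, the reconstruction of the output and the rate of parameter estimation. First, below this level the fast rate given by (H5b) survives the hidden switches, up to logarithms. Second, above it the unresolved switches impose the rate $n^{-1/2}$ at best, again up to logarithms. Finally, the convolution particle filter attains the fast rate with a number of simulations polynomial in the horizon.

The proofs rely on the known random input. The behavior exactly at the threshold remains open, as does the need for the logarithmic factors. The particle count in Theorem 3 has a large exponent, and we do not claim that it is practical.
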